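# Fewer Moves with One Pebble: Mapping Directed Graphs Given a Bound on Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot with one pebble must map an unknown strongly connected directed graph. The graph has $n$ unlabeled vertices, each with $d$ labeled outgoing edges. Bender, Fernández, Ron, Sahai and Vadhan showed that $O(\hat n^2n^6d^2)$ moves suffice when an upper bound $\hat n\ge n$ is known, and asked whether this can be reduced substantially.

We prove the following in the same model. (1) A deterministic robot can map the graph in $O(\hat n\,n^3d^2\log^3(nd))$ moves, using polynomial space but exponential computation time. For fixed $d$ and $\hat n=O(n)$, the exponent of $n$ drops from 8 to 4. (2) With polynomial computation time, $O(\hat n\,n^5d^2)$ moves suffice. (3) For fixed $d\ge3$ and $n^2\le\hat n\le n^{O(1)}$, every deterministic one-pebble algorithm with a polynomial move bound needs $\Omega(\hat n\,n^2/\log^2n)$ moves.

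## 1 Introduction

Mapping is hardest when all places look alike and steps cannot be retraced. A robot in such an environment learns something only by leaving a marker and meeting it again, and it may be unable to find its way back to the marker. Bender, Fernández, Ron, Sahai and Vadhan [2] proved that one marker nevertheless suffices for mapping in polynomially many moves, provided that a bound on the size of the environment is known. This paper studies how many moves are needed.

**The problem.** The environment is a strongly connected directed graph $G$ with $n$ unlabeled vertices. The edges leaving each vertex carry the labels $1,\dots,d$. The robot knows $d$ and a number $\hat n\ge n$, and it has one pebble that it can drop, recognize and pick up. It must output a copy of $G$ with its own position marked. As in [2], the cost is the number of *moves*, that is, of edges traversed.

Theorem 1 of [2] gives a deterministic algorithm with $O(\hat n^2n^6d^2)$ moves. Improving this bound is the first open question of that paper. We obtain the following results.

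- A deterministic algorithm learns $G$ in
$$O\big(n^3d^2\log n\cdot(\hat n+n\log n\log(nd))\big)$$
moves (Theorem 2). This is our main result. The algorithm plans its moves by exhaustive search, in polynomial space and exponential time.
- A short deterministic algorithm learns $G$ in $O(\hat n\,n^5d^2)$ moves (Theorem 1). Like the algorithm of [2], it uses polynomial computation time.
- For fixed $d\ge3$ and $n^2\le\hat n\le n^{O(1)}$, every deterministic one-pebble algorithm whose number of moves is polynomial in $\hat n$ makes $\Omega(\hat n\,n^2/\log^2n)$ moves on some graph with at most $n$ vertices (Theorem 4). In this range Theorem 2 is within a factor $O(n\log^3n)$ of the best deterministic bound.

Theorem 2 also gives a move bound for a robot that has $O(\log\log n)$ distinguishable pebbles and knows no bound on $n$ (Theorem 3).

**Intuition.** After repeating a word $W$ of edge labels $\hat n$ times, the robot is on a closed path, which it can map without risking the pebble [2]. However, it cannot choose where in $G$ that path lies. Bender et al. deal with this through an orienting procedure, and they pay for $\hat n$ repetitions at two nested levels.

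Our first algorithm does not orient itself. It lengthens one word, and we measure progress by the number of edges that the word covers, summed over all starting vertices. Wherever the robot ends up, it can increase this sum.

**Forecasts.** The main algorithm considers all small graphs that agree with its observations. It performs an experiment on which these candidates disagree, so that a constant fraction of them is eliminated. Only $O(dn\log n)$ such experiments can take place. The work lies in showing that a cheap one always exists.

Suppose that most candidates agree on every cheap experiment. Their forecasts then behave enough like a single graph that we can explore it without moving. We take a largest forecast map, find a short closed path that leaves it, and attach this path to the map. Each part of the enlarged map is present in most candidates, but we need all the parts to be present at once. We show that polylogarithmically many changes of position achieve this when the parts are added in random order.

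**Related work.** Dudek, Jenkin, Milios and Wilkes [7] map undirected graphs with one pebble. Later work on the undirected case includes [5, 11]. Bender and Slonim [3] map directed graphs with two robots. Fraigniaud and Ilcinkas [8] study the memory needed to explore directed graphs. Disser, Hackfeld and Klimm [6] determine the trade-off between pebbles and memory in undirected graphs. For directed graphs and one pebble they quote the $O(n^8d^2)$ bound of [2], and we know of no earlier improvement of it.

Several of our tools come from earlier work. Cycling and path compression are from [2], and the use of combination locks as traps is from [2, 3]. Eliminating a constant fraction of the candidates is the halving method [1, 12], which Hegedűs [9] studies for membership queries. Our patterns are the anonymous walks of Micali and Zhu [13]. The word $Z$ in Section 3.4 is an averaged form of a homing sequence, a tool brought to learning by Rivest and Schapire [14]. Lemma 2 is the usual greedy construction for automata with a sink (see [15]). The estimate in Claim 4 is the Occam argument of [4].

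## 2 Preliminaries

We assume $n\ge2$. A *map* is a finite directed graph with edge labels in $\{1,\dots,d\}$ and at most one edge of each label out of each vertex. Loops and parallel edges are allowed. A map is *finished* if every vertex has $d$ outgoing edges. By a *graph* we mean a finished, strongly connected map.

An *embedding* of one map in another is an injection on vertices that takes each edge to an edge with the same label. An embedding of a finished map in a graph is an isomorphism, because no edge leaves its image.

A *word* is a sequence of labels. We write $xw$ for the vertex reached from $x$ along the word $w$. In an unfinished map it may be undefined. The word $w$ is *closed* at $x$ if $xw=x$. If $xw$ is defined, the *pattern* of $w$ at $x$ is
$$\operatorname{pat}(x,w)=\{(i,j):0\le i,j\le|w|,\ xw_{\le i}=xw_{\le j}\},$$
where $w_{\le i}$ is the prefix of length $i$. Embeddings preserve patterns. The pattern $\operatorname{pat}(x,ww')$ determines both $\operatorname{pat}(x,w)$ and $\operatorname{pat}(xw,w')$.

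If $w$ is closed at $x$, the *trace* of $w$ at $x$ is the map formed by the vertices and edges of this walk, rooted at $x$. It is strongly connected. We identify isomorphic rooted maps.

## 3 Learning with a Single Pebble

Section 3.1 collects the basic subroutines, and Section 3.2 gives the algorithm with polynomial computation time. Section 3.3 defines the experiments of the main algorithm. Section 3.4 proves that a useful experiment always exists, and Section 3.5 deduces the main theorem.

### 3.1 Closing, Compressing and Leaving a Path

Let $W$ be a nonempty word, and let the robot be at $v$. In the procedure **close**$(W)$, the robot follows $W^{\hat n}$ and drops the pebble. It then repeats $W$ until a repetition ends at the pebble, and picks the pebble up.

The sequence $v,vW,vW^2,\dots$ is periodic from index $n$ on. Hence the pebble is recovered after some number $p\le n$ of repetitions, which we call the *period*. The procedure takes at most $2\hat n|W|$ moves and ends at $vW^{\hat n}$, where $W^p$ is closed.

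**Lemma 1** (path compression [2, Lemma 1]). *Given a word $w$ that is closed at its current vertex, the robot can compute the trace of $w$ there in $O(n|w|)$ moves. It ends at the same vertex, holding the pebble.*

This procedure places the pebble on each distinct vertex of the path in turn and records when it is seen. It does not use $\hat n$.

**Lemma 2.** *Let $M_1,\dots,M_q$ be rooted, strongly connected, unfinished maps with at most $k$ vertices each. In polynomial time one can find a word $U$ of length at most $qk$ that is undefined at the root of every $M_i$.*

**Proof.** Start with the empty word and treat the maps in order. If the current word is defined at the root of $M_i$, extend it by a shortest path to a vertex with a missing label, and then by that label. This adds at most $k$ letters. A word that is undefined stays undefined when it is extended. ∎

### 3.2 Learning with a Growing Word

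> **Algorithm Grow**
>
> 1. Let $W$ be the one-letter word $1$.
> 2. Run **close**$(W)$, obtaining the period $p$. Compute the trace $M$ of $W^p$, with root $x_0$.
> 3. If $M$ is finished, output it and stop.
> 4. Let $x_i=x_0W^i$ for $0\le i<p$. By Lemma 2, find a word $U$ of length at most $p\,|V(M)|$ that is undefined in $M$ at every $x_i$.
> 5. Replace $W$ by $WU$ and go to Step 2.

*Figure 1: The algorithm with polynomial computation time.*

The map $M$ embeds in $G$ with its root at the robot's position, so any output is correct.

To count moves, let $\Psi(W)$ be the sum, over all vertices $x$ of $G$, of the number of distinct edges on the walk from $x$ along $W$. Then $\Psi(W)\le dn^2$, and extending $W$ decreases no term of the sum.

Consider a round that reaches Step 4, and identify $M$ with its image in $G$. The vertices $x_0,\dots,x_{p-1}$ are distinct. The walk along $W$ from any one of them stays in $M$ and ends at one of them. The walk along $WU$ therefore uses an edge outside $M$. So $\Psi$ grows by at least $p$, while $|W|$ grows by at most $pn$.

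It follows that $|W|\le1+dn^3$ throughout, and that the periods of all rounds sum to at most $dn^2+n$. A round with period $p$ takes $O((\hat n+np)|W|)=O(p\,\hat n|W|)$ moves. Summing over the rounds gives the following.

**Theorem 1.** *Given $\hat n\ge n$, a deterministic robot with one pebble can learn any strongly connected graph with $n$ vertices and outdegree $d$ in $O(\hat n\,n^5d^2)$ moves, with computation time polynomial in $\hat n$ and $d$.*

### 3.3 Experiments and Hypotheses

The main algorithm uses two kinds of *experiment*. Each returns an *outcome*. On every graph with at most $\hat n$ vertices, each ends with the pebble in hand. In both, $W$ is a nonempty word.

> **trace**$(u,W)$
>
> 1. Follow the word $u$ and run **close**$(W)$.
> 2. If the period is not 1, return $\bot$. Otherwise compute and return the trace of $W$.
>
> **shortcut**$(W;t_1,\dots,t_j)$, where $j\ge0$ and $t_0:=|W|<t_1<\dots<t_j$
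>
> 1. Run **close**$(W)$, obtaining the period $p$. Let $x_0,\dots,x_{p|W|}$ be the vertices along the closed path $W^p$.
> 2. If $t_j>p|W|$, or if $x_{t_{i-1}}\ne x_{t_i-1}$ for some $1\le i\le j$, return $\bot$.
> 3. Return $(p,b)$, where $b$ is the largest index with $x_b=x_{t_j}$.

*Figure 2: The two experiments.*

Steps 2 and 3 of **shortcut** need only two laps of the closed path. In the first lap the robot drops the pebble at time $t_{i-1}$ and tries to pick it up at time $t_i-1$, for $i=1,2,\dots$, until an attempt fails. If none fails, it drops the pebble at time $t_j$ and records the later sightings. The second lap recovers the pebble. Thus **shortcut** takes $O(\hat n|W|)$ moves. By Lemma 1, **trace** takes $|u|+O(\hat n|W|)$ moves.

Fix a guess $k$ for the size of the graph, with $2\le k\le\hat n$. Put
$$L=45dk^2,\qquad \Lambda=1+2(1+\ln k)(1+\ln(dk)),\qquad P=(\hat n+4\Lambda k)L.$$
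An experiment is *admissible* if its parameters satisfy $|W|\le L$, $|u|\le P$, $j\le2k$ and $t_j\le\hat nL$. There are finitely many admissible experiments. Each takes $O(P)$ moves on $G$, whether or not $n\le k$.

A *hypothesis* is a pair $(H,v)$, where $H$ is a graph with at most $k$ vertices and $v$ is a vertex of $H$. It *predicts* the outcome that an experiment has when started at $v$ in $H$.

**Definition 1.** An experiment is *useful* for a finite nonempty list of hypotheses if every outcome other than a finished map is predicted by at most $9/10$ of the list. The list may contain repetitions.

**Lemma 3.** *Every finite nonempty list of hypotheses has a useful admissible experiment.*

### 3.4 Finding a Useful Experiment

We prove Lemma 3 by contradiction. Unless stated otherwise, probabilities refer to a uniformly random entry $(H,v)$ of the list.

Suppose that no admissible experiment is useful. Then each admissible experiment has a unique outcome that is predicted with probability greater than $9/10$, and this outcome is not a finished map. We call it the *forecast*. We use the following fact repeatedly.

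**Observation 1.** *If the predicted outcome of an admissible experiment has some property with probability at least $1/10$, then the forecast has that property.*

A rooted map is *attained* if it is the forecast of an admissible **trace** experiment. An attained map is strongly connected and unfinished. It embeds in $H$ with probability greater than $9/10$, so it has at most $k$ vertices and at most $dk$ edges.

**Types.** For a word $Z$, let $\Phi(Z)$ be the expected number of distinct patterns $\operatorname{pat}(x,Z)$ as $x$ ranges over the vertices of $H$. Since $1\le\Phi\le k$, some word $Z$ maximizes
$$\Phi(Z)-\frac{|Z|}{40k}.$$
Fix such a word. Comparison with the empty word gives $|Z|\le40k^2$.

Say that a word $w$ *splits* $H$ if $H$ has vertices $x,x'$ with
$$\operatorname{pat}(x,Z)=\operatorname{pat}(x',Z)\quad\text{and}\quad\operatorname{pat}(xZ,w)\ne\operatorname{pat}(x'Z,w).$$
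The word $Zw$ has at least as many patterns in $H$ as $Z$ has, and it has more if $w$ splits $H$. By the choice of $Z$,
$$\Pr[w\text{ splits }H]\le\Phi(Zw)-\Phi(Z)\le\tfrac1{10}\qquad\text{whenever }|w|\le4k.\tag{1}$$

A rooted map has *type* $s$ if it contains a vertex $x$ such that $xZ$ is the root and $\operatorname{pat}(x,Z)=s$. A map may have several types or none. Every type of an attained map occurs as a pattern of $Z$ in $H$ with probability greater than $9/10$. Each $H$ has at most $k$ such patterns. Hence the attained maps have at most $2k$ types altogether.

For each of these types $s$, choose an attained map $M_s$ of type $s$ with the largest number of edges. Lemma 2 gives a word $U$ with $1\le|U|\le2k^2$ that is undefined at the root of every $M_s$. (If there are no types, let $U$ be any letter.) We will construct an attained map that contradicts the choice of some $M_s$.

**Closing the path.** Let $W=ZU$, so that $|W|\le42k^2$. The period of $W$ may be large. We first replace the rest of the cycle by a short word that works for most hypotheses.

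**Claim 1.** *There is a word $y$ with $|y|\le2k$ such that $Wy$ is closed at $vW^{\hat n}$ with probability greater than $9/10$.*

**Proof of claim.** With $j=0$, the experiment **shortcut** never returns $\bot$. Let $(p,b_0)$ be its forecast.

Suppose that $t_1,\dots,t_j$ have been chosen so that, for each $i\le j$, the experiment **shortcut**$(W;t_1,\dots,t_i)$ is admissible and has forecast $(p,b_i)$, where $b_0<\dots<b_j$. Each $b_i$ is, with probability greater than $9/10$, the time of the last visit to some vertex on the closed path. This path depends only on $W$ and the hypothesis, and it has at most $k$ last visits. Therefore $j+1\le2k$.

If $b_j<p|W|$, put $t_{j+1}=b_j+1$. The resulting experiment is admissible. Every hypothesis that predicted $(p,b_j)$ has period $p$ and passes Step 2 of the new experiment. By Observation 1 the new forecast has the form $(p,b_{j+1})$, and $b_{j+1}\ge t_{j+1}>b_j$.

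The process thus ends with $b_j=p|W|$ for some $j<2k$. Let $y$ consist of the letters of $W^p$ in positions $t_1,\dots,t_j$. Take a hypothesis that predicts the last forecast. In it, the $i$th letter of $y$ leads from $x_{t_{i-1}}=x_{t_i-1}$ to $x_{t_i}$. Hence $x_0Wy=x_{t_j}=x_{p|W|}=x_0$, where $x_0=vW^{\hat n}$. ∎

Put $Y=UyZ$, so that $|Y|\le43k^2$. By Claim 1, $Y$ is closed at $vW^{\hat n}Z$ with probability greater than $9/10$. The forecast of **trace**$(W^{\hat n}Z,Y)$ is therefore a map $T$. Let $\pi$ be the pattern of $Y$ at the root of $T$. Intersecting the two events gives
$$\Pr[\operatorname{pat}(vW^{\hat n}Z,Y)=\pi]>\tfrac8{10}.\tag{2}$$

The pattern $\pi$ records that $Y$ is closed, and it determines the pattern $s$ of the final factor $Z$ of $Y$. Consequently:

> $(*)$ If $Y$ has pattern $\pi$ at the root of a map, then that map has type $s$, and $U$ is defined at its root.

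In particular, the attained map $T$ has type $s$, so $M:=M_s$ exists. It remains to attain a map that contains $M$ and in which $Y$ has pattern $\pi$ at the root.

**Merging the maps.** Let $E$ be the edge set of $M$ and let $m=|E|$, so that $1\le m\le dk$. For each $e\in E$, choose a word $w_e$ of length at most $2k$ that is closed at the root of $M$ and whose walk traverses $e$. For $S\subseteq E$, let $Y_S$ be $Y$ followed by the words $w_e$, $e\in S$, in a fixed order. Then $|Y_S|\le43k^2+2dk^2\le L$.

A vertex *fits* $S$ if $Y$ has pattern $\pi$ there and $w_e$ is closed there for every $e\in S$. For a word $u$, write
$$F(u,S)=\Pr[vu\text{ fits }S].$$
We want a word $u$ with $|u|\le P$ and $F(u,E)\ge1/2$. The next two claims show that adding one edge loses little probability, and that the loss can be repaired by moving.

**Claim 2.** *For all $u$, $S$ and $e$, we have $F(u,S\cup\{e\})\ge F(u,S)-\frac2{10}$.*

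**Proof of claim.** By (1), with probability at least $8/10$ the map $M$ embeds in $H$ and $w_e$ does not split $H$. Suppose that this holds and that $vu$ fits $S$. Both $vu$ and the image of the root of $M$ have the form $xZ$ with $\operatorname{pat}(x,Z)=s$. So $w_e$ has the same pattern at these two vertices, and it is closed at $vu$. ∎

**Claim 3.** *Suppose that $|u|\le P$ and $F(u,S)\ge\frac1{10}$. Then the forecast of* **trace**$(u,Y_S)$ *is a map whose root fits $S$, and $F(uY_S^k,S)>\frac9{10}$.*

**Proof of claim.** If $vu$ fits $S$, then $Y_S$ is closed at $vu$. The predicted outcome is then the trace of $Y_S$ at $vu$, and its root fits $S$. Observation 1 gives the first assertion.

In a hypothesis that predicts the forecast, the vertex $vuY_S^{\hat n}$ fits $S$ and is fixed by $Y_S$. The sequence $(vuY_S^i)_{i\ge0}$ is periodic from index $k$ on, and $k\le\hat n$. So it is constant from index $k$ on, and $vuY_S^k$ fits $S$. ∎

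Repairing after every edge would make $u$ too long, so we repair only when necessary. Let $u_0=W^{\hat n}ZY^k$. Then $|u_0|\le(\hat n+2k)L$, and $F(u_0,\emptyset)>9/10$ by (2) and Claim 3.

Given an ordering $e_1,\dots,e_m$ of $E$, put $S_t=\{e_1,\dots,e_t\}$. For $0\le t<m$ define
$$u_{t+1}=\begin{cases}u_t&\text{if }F(u_t,S_{t+1})\ge\frac12,\\ u_t\,Y_{S_{t+1}}^k&\text{otherwise.}\end{cases}$$
We call a step of the second kind a *repair*. The *loss* at step $t$ is
$$\lambda_t=F(u_t,S_t)-F(u_t,S_{t+1})\ge0.$$
These definitions make sense for every ordering, however long the words $u_t$ become.

**Claim 4.** *Some ordering satisfies $\sum_{t=0}^{m-1}\lambda_t\le\Lambda$.*

**Proof of claim.** Choose the ordering uniformly at random. Fix a hypothesis $(H,v)$ and an index $1\le t<m$. In this proof, probabilities refer to the ordering.

For a vertex $x$ of $H$, let $c(x)$ be the number of edges $e\in E$ for which $w_e$ is not closed at $x$. Let $\beta_t$ be the largest value of $c(x)$ among the vertices that fit $S_t$, or 0 if there are none. A given vertex $x$ fits $S_t$ with probability at most $(1-c(x)/m)^t$. A union bound over the vertices gives
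$$\mathbb E[\beta_t]\le\int_0^\infty\min\{1,\ k\exp(-zt/m)\}\,dz=\frac mt(1+\ln k).$$

The word $u_t$ and the number $\beta_t$ are determined by $e_1,\dots,e_t$. Given these edges, $e_{t+1}$ is uniform among the remaining $m-t$. So the conditional probability that $vu_t$ fits $S_t$ but not $S_{t+1}$ is at most $\beta_t/(m-t)$.

Averaging over the hypotheses and using $\lambda_0\le1$, we get
$$\mathbb E\Big[\sum_{t=0}^{m-1}\lambda_t\Big]\le1+(1+\ln k)\sum_{t=1}^{m-1}\frac m{t(m-t)}=1+2(1+\ln k)\sum_{t=1}^{m-1}\frac1t\le\Lambda.\qquad∎$$

Fix an ordering as in Claim 4. We show by induction on $t$ that $|u_t|\le P$ and $F(u_t,S_t)\ge1/2$, and that $F(u_t,S_t)>9/10$ immediately after each repair. The case $t=0$ was checked above, and a step without a repair preserves the assertions.

At a repair, Claim 2 gives $F(u_t,S_{t+1})\ge3/10$. Claim 3 then gives $F(u_{t+1},S_{t+1})>9/10$. Since the previous repair, or since the start, the probability had fallen from above $9/10$ to below $1/2$. The losses over those steps thus sum to more than $2/5$. These stretches of steps are disjoint for different repairs, so at most $5\Lambda/2$ repairs have occurred, including this one. Each adds at most $kL$ letters. Since $\Lambda\ge2$,
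$$|u_{t+1}|\le\big(\hat n+2k+\tfrac52\Lambda k\big)L\le P.$$
This completes the induction.

**The contradiction.** By Claim 3, the forecast of **trace**$(u_m,Y_E)$ is an attained map $M^*$ whose root fits $E$. By $(*)$, it has type $s$, and $U$ is defined at its root.

Let $e,f\in E$. The word $w_ew_f$ has length at most $4k$ and is defined at the roots of both $M$ and $M^*$. By (1), with probability greater than $7/10$ both maps embed in $H$ and $w_ew_f$ does not split $H$. Both maps have type $s$. So any one such $H$ shows that $w_ew_f$ has the same pattern at the two roots.

Now send the vertex of $M$ reached from the root along a prefix of $w_e$ to the vertex of $M^*$ reached from the root along the same prefix. Whether a prefix of $w_e$ and a prefix of $w_f$ reach the same vertex is recorded in the pattern of $w_ew_f$. The assignment is therefore well defined and injective. Every edge $e$ lies on the walk of $w_e$, so the assignment is an embedding of $M$ in $M^*$ that takes root to root.

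The word $U$ is defined at the root of $M^*$ but not at the root of $M$. Hence $M^*$ has more edges than $M=M_s$. This contradicts the choice of $M_s$ and proves Lemma 3. ∎

### 3.5 Learning by Elimination

> **Algorithm Eliminate**
>
> For $k=2,4,8,\dots$, with the last value replaced by $\hat n$:
>
> 1. List all hypotheses $(H,v)$ whose vertex set is $\{1,\dots,i\}$ for some $i\le k$.
> 2. While the list is nonempty:
>    - (a) Find the lexicographically first useful admissible experiment, and perform it.
>    - (b) If the outcome is a finished map, output it and stop.
>    - (c) Delete the hypotheses that predicted a different outcome.
>    - (d) In each remaining entry $(H,v)$, replace $v$ by the vertex at which the experiment ends in $H$.

*Figure 3: The main algorithm.*

Lemma 3 shows that Step 2(a) is always possible. An output is a finished trace computed at the robot's position, so it is correct.

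The list starts with at most $k^{dk+2}$ entries. Every experiment that does not end the algorithm deletes at least a tenth of the current list. So $O(dk\log k)$ experiments are performed for each $k$. Once $k\ge n$, the list contains a copy of $G$ with the robot's true position. This entry is never deleted, so the algorithm stops at the first such $k$ at the latest. That value is less than $2n$.

The experiments for a given $k$ take
$$O(dk\log k\cdot P)=O\big(k^3d^2\log k\cdot(\hat n+k\log k\log(kd))\big)$$
moves. The sum of these bounds is within a constant factor of its last term.

The list need not be stored. To count the entries that predict an outcome, the robot enumerates the initial hypotheses and replays the past experiments on each. The history and all admissible experiments have descriptions of polynomial length, so polynomial space suffices. We have proved the main theorem.

**Theorem 2.** *Given $\hat n\ge n$, a deterministic robot with one pebble can learn any strongly connected graph with $n$ vertices and outdegree $d$ in*
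$$O\big(n^3d^2\log n\cdot(\hat n+n\log n\log(nd))\big)$$
*moves, which is $O(\hat n\,n^3d^2\log^3(nd))$. Its computation uses space polynomial in $\hat n$ and $d$, and may take exponential time.*

## 4 The Role of the Upper Bound on $n$

We first show what Theorem 2 gives when no bound is known. We then show that a loose bound has an unavoidable cost for a deterministic robot with one pebble.

**Theorem 3.** *Fix $\varepsilon>0$. A deterministic robot with unrestricted computation time and no bound on $n$ can learn any strongly connected graph using $O(\log\log n)$ distinguishable pebbles and $O(n^{4+\varepsilon}d^2\log(2d))$ moves.*

**Theorem 4.** *Fix $d\ge3$ and $c\ge2$. Let $A$ be a deterministic one-pebble algorithm that, given any sufficiently large $\hat n$, learns every graph with at most $\hat n$ vertices within $\hat n^c$ moves. If $n$ is sufficiently large and $n^2\le\hat n\le n^c$, then $A$, given $\hat n$, makes $\Omega(\hat n\,n^2/\log^2n)$ moves on some graph with at most $n$ vertices.*

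**Proof (of Theorem 3).** We use the guessing scheme of [2, Theorem 2]. In stage $i=0,1,\dots$, run Eliminate with the bound $N_i=\lceil2^{(1+\varepsilon/2)^i}\rceil$ and a new pebble, ignoring the old pebbles. Abandon the stage if its last list becomes empty, or if it exceeds the number of moves that Theorem 2 allows for $n=\hat n=N_i$.

The experiment **trace** returns a map only after the pebble has shown its word to be closed. An output is therefore correct even when $N_i<n$.

There are $O(\log\log n)$ stages with $N_i<n$, and each takes $O(n^4d^2\log^2n\log(nd))$ moves. The first stage with $N_i\ge n$ succeeds, and it has $N_i\le n^{1+\varepsilon/2}+1$. Theorem 2 gives the stated total. ∎

**Proof (of Theorem 4).** The hard graph is a combination lock. We show that after first reaching a new part of the lock, the robot must wait a long time before using the pebble there. Until then, its observations are consistent with a graph in which it would lose the pebble.

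For $\alpha\in\{1,2\}^h$, the lock $K_\alpha$ has vertices $v_0,\dots,v_h$ and $z$. Every label greater than 2 leads from every vertex to $v_0$. The label $\alpha_i$ leads from $v_{i-1}$ to $v_i$. All other edges lead to $z$. The robot starts at $v_0$.

Put
$$B=\hat n^c,\qquad r=\lfloor\log_2B\rfloor+1,\qquad \ell=\lceil\log_2n\rceil,\qquad \Delta=\Big\lfloor\frac{\hat nn}{32\ell}\Big\rfloor.$$
Then $r=O(\log n)$. For every word of length at most $B$, some word in $\{1,2\}^r$ is not a factor (a contiguous subword) of it.

We build $\alpha$ in steps. Begin with $\lfloor n/2\rfloor$ letters of a de Bruijn word of order $\ell$. They contain at least $n/4$ distinct factors of length $\ell$. While the current length $j$ satisfies $j+r\le n-2$, call $j$ a *checkpoint* and append a word in $\{1,2\}^r$ that is not a factor of the sequence of moves of $A$ on $K_{\alpha_{\le j-1}}$. The final lock $K_\alpha$ has at most $n$ vertices. From now on we consider the run of $A$ on $K_\alpha$.

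Call a time $t$ *open with $q$ vertices* if the first $t$ moves of this run can be carried out in some map $Q$ with at most $q$ vertices, in such a way that:

- the robot's observations before time $t$ are unchanged, and
- move $t$ leads to a vertex not visited before, which we call the *tip*.

We may assume that $Q$ consists only of the vertices and edges traversed. The tip then has no outgoing edges.

**Claim 5.** *If $t$ is open with $\hat n/2$ vertices, then the robot carries the pebble during all moves numbered from $t$ to $t+\hat n/4$.*

**Proof of claim.** We first show that if $t$ is open with $3\hat n/4$ vertices, then the pebble is not on the ground during move $t$ or move $t+1$.

Suppose that it is. Consider the sequence of moves that $A$ makes if it walks through $Q$ to the tip and never sees the pebble after leaving the tip. Choose $\gamma\in\{1,2\}^r$ that is not a factor of the first $B$ moves of this sequence.

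Add a copy of $K_\gamma$ to $Q$, and send all missing edges of $Q$ to its first vertex. Redirect the edge labeled 1 out of its last vertex to the starting vertex of $Q$. Do this in two ways: directly, or through one extra vertex all of whose edges lead there. The two resulting graphs are strongly connected, have different sizes, and have at most $\hat n$ vertices. On both, the robot is without its pebble once it enters $K_\gamma$, and it never reaches the last vertex of $K_\gamma$. So it gives the same output on both, a contradiction.

Thus the pebble is in hand at the tip. Adding one edge and one vertex to $Q$ shows that $t+1$ is open with one more vertex, if the run continues. Starting from $\hat n/2$ vertices, we can repeat this argument $\lfloor\hat n/4\rfloor$ times. ∎

The robot must visit every vertex $v_i$. Otherwise we could subdivide an edge out of an unvisited vertex without changing the run. Fix a checkpoint $j$, and let $t_1<t_2<\cdots$ be the times at which the robot is at $v_j$.

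**Claim 6.** *Every $t_i\le t_1+\Delta$ is open with $\hat n/2$ vertices.*

**Proof of claim.** The lock itself shows that $t_1$ is open with $n$ vertices. Suppose that $t_a$ is open with $q$ vertices and that the robot arrives there holding the pebble. We can extend $Q$ in two ways.

(a) *The time $t_{a+1}$ is open with $q+n$ vertices.* Attach a copy of $K_\alpha$ whose vertex $v_j$ is the tip, and redirect the copy's only edge into $v_j$ to a new tip.

(b) *If the pebble is carried from time $t_a$ to a later time $t_b$, then $t_b$ is open with $q+n+4\ell(t_b-t_a)/n$ vertices.* Let $w$ be the word followed between these times. It ends with $\alpha_{\le j}$, which has at least $n/4$ distinct factors of length $\ell$. One of these factors, $f$, has $g\le4|w|/n$ occurrences in $w$.

The string-matching automaton for $f$ [10] has $\ell$ states, which record the longest proper prefix of $f$ that is a suffix of the input read. Chain $g$ copies of it, with the tip as the initial state of the first copy. Each transition that completes an occurrence of $f$ goes to the corresponding state of the next copy. In the last copy it goes instead to a new path that spells the rest of $w$. Fewer than $n$ letters remain at that point. This adds at most $g\ell+n$ vertices, and the walk ends at a new tip. The observations are unchanged because the pebble is carried throughout.

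We now prove the claim by induction on $i$. By Claim 5 and the induction hypothesis, the robot holds the pebble at the times $t_1,\dots,t_{i-1}$. Moreover, if the pebble is left on the ground between $t_a$ and $t_{a+1}$, where $a<i$, then $t_{a+1}-t_a>\hat n/4$. So there are at most $4\Delta/\hat n$ such gaps. Apply (a) to each of them, and apply (b) to each maximal sequence of consecutive other gaps. This shows that $t_i$ is open with
$$n+\Big(\frac{8\Delta}{\hat n}+1\Big)n+\frac{4\ell\Delta}n\ \le\ 2n+\frac{n^2}{4\ell}+\frac{\hat n}8\ \le\ \frac{\hat n}2$$
vertices, since $\hat n\ge n^2$ and $n$ is large. ∎

Let $h=|\alpha|$. The robot enters the set $\{v_j,\dots,v_h\}$ only at $v_j$, and it leaves this set within $n\le\hat n/4$ moves. By Claims 5 and 6, up to time $t_1+\Delta$ it carries the pebble on every move into, within or out of this set. Merging the set with $z$ therefore changes none of its observations up to that time.

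The merged graph is $K_{\alpha_{\le j-1}}$. So the first $t_1+\Delta$ moves agree with those of $A$ on that graph, and they do not contain the factor $\alpha_{j+1}\cdots\alpha_{j+r}$. Hence the first visit to $v_{j+r}$ comes more than $\Delta$ moves after the first visit to $v_j$.

There are $\Omega(n/r)$ checkpoints. The run therefore has $\Omega(\Delta n/r)=\Omega(\hat n\,n^2/\log^2n)$ moves. ∎

## 5 Conclusions and Future Work

For fixed outdegree and a known bound $\hat n=O(n)$, one pebble suffices to map a strongly connected directed graph deterministically in $O(n^4\log^3n)$ moves. With polynomial computation time, $O(n^6)$ moves suffice. The previous bound was $O(n^8)$ in both settings.

**Future Research.** We have not determined the optimal number of moves. In the range of Theorem 4, the upper and lower bounds differ by a factor of $n$, up to logarithms. That theorem also says nothing about randomized robots. We do not know whether the bound of Theorem 2 can be reached with polynomial computation time, or whether its dependence on $d$ can be made linear.
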